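# A sharp threshold for out-of-sample extensions of graph embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-sample extension places a new vertex in an existing graph embedding using only that embedding and the new vertex's edges. Applied repeatedly, it embeds a growing graph in one pass. Existing theory analyzes particular extensions; we determine what the best possible one can do. Consider a random dot product graph with constant expected degree and signal-to-noise ratio $s\to0$ per vertex pair, so that spectral methods on the whole graph succeed once it has many more than $1/s$ vertices. We prove that no extension whose embeddings obey a precision bound, however nonlinear or expensive, learns the latent positions before about $s^{-1}\log(1/s)$ vertices have been added. This remains true if an in-sample graph nearly as large as the spectral threshold is kept in full. Conversely, a linear extension with exponential discounting, started from noise, consistently recovers the leading components of the latent positions just after that time. If $n$ latent positions are given exactly, the threshold becomes $s^{-1}\log(1/(sn))$. For symmetric block models, the Kesten–Stigum formula reappears at logarithmic degree, and we obtain the exact optimal classification error.

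## 1 Introduction

A graph embedding assigns to each vertex of a network a short vector from which communities and other structure can be read off. Spectral embeddings, such as the adjacency spectral embedding (ASE; Sussman et al., 2012), need the whole adjacency matrix at once. When vertices keep arriving, the usual alternative is an out-of-sample (OOS) extension, which places each new vertex using only its own edges and the embeddings already computed. If every vertex so placed may serve as a reference for its successors, the graph is embedded in a single pass, and each edge can be discarded once it has been read. This paper determines when such a procedure can succeed.

We work with random dot product graphs of constant expected degree, dense or sparse. The difficulty is governed by the signal-to-noise ratio $s$ carried by one vertex pair. A regularized spectral embedding of $N$ vertices is consistent as soon as $sN\to\infty$. We show that OOS extensions have a sharp threshold at
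$$sN=\log(1/s).$$
Below it every extension fails, and above it a simple linear one succeeds. The lower bound is unconditional and places no limit on computation.

### 1.1 Background

Bengio et al. (2003) derived OOS extensions for many spectral methods, and Tang et al. (2013) studied one for latent position graphs. Levin et al. (2019) proved concentration inequalities and central limit theorems for least-squares extensions of the adjacency and Laplacian spectral embeddings. Kumar et al. (2026) use a related step to scale up inference by subsampling, and Fiori et al. (2023) discuss how in-sample errors pass to new vertices. All of these concern a specified extension of an in-sample embedding that is already accurate.

Levin et al. (2019, Section 5) ask when the full-graph embedding is worth its cost, and whether the edges among the OOS vertices can close the gap between the two approaches. The gap is widest when the in-sample graph is too small to be embedded on its own. Extensions that use only edges to in-sample vertices then fail completely, while the full-graph embedding succeeds. We answer their question in this regime for methods that embed one vertex at a time.

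The closest lower bound we know is that of Wu et al. (2021). They show that local streaming algorithms, even with Lipschitz summary statistics, cannot beat chance in symmetric block models of bounded degree. Logarithmic delays are also known for particular online iterations (Ben Arous et al., 2021; Dey, 2026). Our bound covers arbitrary update rules and has the exact constant.

Several ideas in the proof come from elsewhere. Simchowitz et al. (2018) bounded the geometric growth of an overlap along an adaptive procedure by changes of measure, for matrix–vector queries. Trace bounds on the information in a short message are standard in distributed estimation (Acharya et al., 2020; Barnes et al., 2020). Our treatment of the in-sample posterior uses an argument of Bauerschmidt and Bodineau (2019). The step that yields the sharp constant for every latent distribution is to separate what an embedding says about its own vertex from what it says about earlier ones. Only the former is of first order.

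In particular, we show the following.

- Before the threshold, the output of any OOS extension of limited precision is asymptotically uninformative (Theorem 1).
- After it, a discounted linear extension is consistent for the leading components of the latent positions (Theorem 2). At the precision this extension uses, the two bounds on $sN$ differ by $O(\log\log(1/s))$.
- In the symmetric block model of logarithmic degree, the optimal OOS classification error has a closed form (Corollary 1).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. All limits are as $s\to0$, and inequalities are asserted for all sufficiently small $s$. We put
$$\Lambda=\log(1/s).$$
The constant $C$ depends only on the latent distribution and may change from line to line.

### 1.3 Roadmap

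Section 2 defines the model, the class of extensions and the discounted extension. Section 3 states the main results, Section 4 applies them to classification, and Section 5 lists open problems. Full proofs are in the appendices.

## 2 Out-of-sample Extension for Growing Graphs

Fix a distribution $F$ on $\mathbb R^d$ with mean zero, supported in a ball of radius $R\ge1$, whose covariance $\Sigma$ is normalized so that $\|\Sigma\|=1$. Let the columns of $U\in\mathbb R^{d\times k}$ be an orthonormal basis of the eigenspace of $\Sigma$ for the eigenvalue $1$.

**Definition 1** (Growing random dot product graph). Let $p\in(0,1/2]$ and $\delta>0$ satisfy $0\le p+\delta x^Ty\le1$ for $x,y\in\operatorname{supp}F$. Draw $x_1,x_2,\dots$ independently from $F$. Given these, draw edges independently with
$$\Pr[A_{ij}=1]=p+\delta x_i^Tx_j .$$
Write $X_t\in\mathbb R^{t\times d}$ for the matrix with rows $x_1,\dots,x_t$, and $\vec a_t=(A_{ti})_{i<t}$. The signal-to-noise ratio is
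$$s=\frac{\delta^2}{p(1-p)}.$$

This is the random dot product graph with latent positions $(\sqrt p,\sqrt\delta\,x_i)$. Every random dot product graph whose expected degree does not depend on the latent position has this form after a rotation. We exclude varying expected degrees because a vertex's degree would then be informative by itself. The parameters $p$ and $\delta$ may vary arbitrarily subject to $s\to0$. This includes sparse graphs with fixed $\delta/p$ and dense graphs with a weak signal.

The nonnegative kernel $p+\delta x^Ty$ has constant row integrals $p$ and has $\delta$ as an eigenvalue, so $\theta:=\delta/p\le1$. We use the centered edges
$$b_{ij}=\frac{\delta(A_{ij}-p)}{p(1-p)}\quad(i\ne j),\qquad b_{ii}=0.$$
For $i\neq j$ they satisfy
$$|b_{ij}|\le\theta,\qquad \mathbb E[b_{ij}\mid x_i,x_j]=s\,x_i^Tx_j,\qquad \mathbb E[b_{ij}^2\mid x_j]=s. \tag{1}$$
The likelihood ratio of $A_{ij}$ with respect to $\operatorname{Bernoulli}(p)$ is $1+b_{ij}x_i^Tx_j$.

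### 2.1 General out-of-sample extensions

The first $n$ vertices are in-sample. The in-sample stage leaves a record $W_0$, which always includes an independent random seed. We consider two settings, each with a parameter $\nu$.

- **(G)** $0\le n\le s^{-1}\Lambda^{-6}$, and $W_0$ consists of the seed and the entire in-sample adjacency matrix. Put $\nu=1$.
- **(P)** $1\le n=o(1/s)$, and $W_0$ contains in addition the true positions $x_1,\dots,x_n$. Put $\nu=n$.

Setting (G) covers every in-sample embedding method. Setting (P) grants a perfect in-sample embedding.

**Definition 2** (OOS extension). A *$B$-bit extension*, $B\ge1$, is a sequence of measurable maps $f_t$, each taking at most $2^B$ values. It embeds vertex $t>n$ as
$$W_t=f_t(\mathbf W_{t-1},\vec a_t),\qquad\text{where }\mathbf W_{t}=(W_0,W_{n+1},\dots,W_{t}).$$
Its *precision* is $\tau=\min\{2^B,\,B/p\}$.

The maps may depend on $F$, $p$ and $\delta$. Least-squares, likelihood-based and neural extensions are all included once their outputs are stored with $B$ bits, even if they are refitted to all earlier embeddings at every step.

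**Remark 1** (Precision). Some bound on $B$ is necessary, since otherwise $W_t$ could be a copy of $\vec a_t$ and the whole graph would be stored. In setting (G), our threshold is sharp whenever $\log\tau=o(\Lambda)$. This allows $B=o(\Lambda)$ at every density, and $B=s^{-o(1)}$ when $p$ is constant.

**Remark 2** (The two benchmarks). After high-degree vertices are trimmed, the adjacency matrix of $N$ vertices is within $O(\sqrt{Np})$ of its mean in spectral norm (Le et al., 2017). The signal eigenvalue is about $N\delta$, so spectral embedding is consistent when $sN\to\infty$. The bound on $n$ in (G) is therefore within a polylogarithmic factor of the size at which the in-sample stage succeeds unaided. At the other extreme, the edges from a new vertex to the in-sample vertices have $\chi^2$-divergence at most $e^{R^4sn}-1\to0$ from pure noise. An extension using only those edges never succeeds under (G) or (P).

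### 2.2 The discounted extension

The least-squares extension of Levin et al. (2019) sums the embeddings of a new vertex's neighbors and applies an inverse Gram matrix. We center the edges, replace the Gram matrix by a constant, and discount older vertices geometrically.

*Rounding.* For $y\in\mathbb R^k$, let $\operatorname{rd}(y)$ first clip each coordinate to $[-1/s,1/s]$. It then moves each coordinate at random, preserving its mean, to one of the two adjacent points of the grid $\{0\}\cup\{\pm\Lambda^{-1}(1+\Lambda^{-1})^j:j\ge0\}$. There are $O(\Lambda^{2k})$ possible outputs. In the absence of clipping,
$$\|\operatorname{rd}(y)-y\|^2\le\Lambda^{-2}(\|y\|^2+k). \tag{2}$$

*Start.* The *cold start* discards the in-sample vertices and numbers the others from $1$. It takes $\nu=1$, $t_0=\lceil\Lambda\rceil$, and independent standard Gaussian vectors $\xi_1,\dots,\xi_{t_0}\in\mathbb R^k$ from the seed. These first $t_0$ vertices store $0$. The *seeded start*, available under (P) when $n\ge\Lambda$, takes $\nu=t_0=n$ and $\xi_i=U^Tx_i$. In both cases put $Y_i=\xi_i/\sqrt{st_0}$ for $i\le t_0$.

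Let $T$ be the first time at which $s\nu(1+s)^{T-t_0}\ge1$, and let $L=\lceil s^{-1}\log\Lambda\rceil$. Define blocks $J_1=(T,T+L]$ and $J_2=(T+L,T+2L]$, and weights
$$\alpha_{t,i}=(1+s)^{-(t-\max\{i-1,\,t_0\})/2}.$$
Vertex $t>t_0$ stores $W_t=Y_t$, computed as follows.

1. *Amplification.* For $t_0<t\le T$, set $Y_t=\operatorname{rd}\big(\sum_{i<t}\alpha_{t-1,i}\,b_{ti}Y_i\big)$.
2. *Averaging.* For $t\in J_1$, set $Y_t=\operatorname{rd}\big(\sum_{i\le T}\alpha_{T,i}\,b_{ti}Y_i\big)$. For every $t>T+L$, define $Z_t=(sL)^{-1}\sum_{i\in J_1}b_{ti}Y_i$. For $t\in J_2$, set $Y_t=\operatorname{rd}(Z_t)$.
3. *Normalization.* Let $\hat S=L^{-1}\sum_{i\in J_2}Y_iY_i^T$. For $t>T+2L$, set $Y_t=\operatorname{rd}(\hat S^{-1/2}Z_t)$, or $0$ if $\hat S$ is singular.

This is an extension with $B=O(\log\Lambda)$. From a cold start it uses only $p$, $\delta$ and $k$, and it decomposes no matrix larger than $k\times k$.

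## 3 Theoretical Results

The threshold has a simple interpretation. Suppose the embeddings so far hold as much information as $u$ known latent positions. Then the embedding of a new vertex can add about $su$ to this amount. Thus $u$ grows like $\nu e^{sm}$ over $m$ arrivals, and it must reach $1/s$ before an individual vertex can be located.

### 3.1 A lower bound for all OOS extensions

**Theorem 1.** *Assume (G) or (P), consider any extension of precision $\tau$, and let $N=n+m$, where*
$$sm\le\log\frac1{s\nu}-41\log(\tau\Lambda).$$

*(i) Uniformly over $n<t\le N$, the total variation distance between the law of $\big(x_t,(X_{t-1},\mathbf W_t)\big)$ and the product of its two marginals tends to $0$.*

*(ii) For every unit vector $v\in\mathbb R^N$ that is a function of $\mathbf W_N$, we have $\|X_N^Tv\|^2=o_P(1/s)$.*

Part (i) says that a vertex's embedding is useless even to an observer who knows all earlier latent positions. Part (ii) rules out post-processing: when $N\ge1/s$, no vector computed from all the embeddings has nonvanishing correlation with a column of $X_N$.

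*Proof.* We expand the likelihood of $W_t$ in powers of $x_t$. The linear term raises the information by a factor of about $1+s$. Since $F$ has mean zero, only the higher terms reveal anything about earlier vertices. Induction along a change of measure shows that those terms are negligible. The full proof is in Appendix B. ∎

### 3.2 Optimality of the discounted extension

**Theorem 2.** *Assume (G) or (P). Run the discounted extension, from the seeded start if it is available and from the cold start otherwise. There is a random orthogonal matrix $Q\in\mathbb R^{k\times k}$ such that*
$$\|W_t-QU^Tx_t\|\to0$$
*in probability, uniformly over all $t$ with*
$$s(t-n)\ge\log\frac1{s\nu}+4\log\Lambda .$$

*Proof.* The discount keeps the noise variance bounded while the squared signal grows by the factor $1+s$ per step. At time $T$ the two are comparable, and averaging over one block removes the noise. The full proof is in Appendix C. ∎

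When $\Sigma=I$, as for symmetric block models or positions uniform on a sphere, $U$ is square. The best extension then passes from no information about a new vertex to consistent recovery of its whole latent position.

## 4 Consequences for Vertex Classification

Consider $N$ vertices assigned independently and uniformly to $q\ge2$ blocks. Edges have probability $c_{\rm in}\log N/N$ within blocks and $c_{\rm out}\log N/N$ between them, for constants $c_{\rm in}>c_{\rm out}\ge0$. Put
$$\lambda=\frac{(c_{\rm in}-c_{\rm out})^2}{q\,(c_{\rm in}+(q-1)c_{\rm out})}.$$
Suppose each embedding $W_t$ includes a block label. The *error* is the fraction of OOS vertices that are mislabeled, minimized over permutations of the labels.

**Corollary 1.** *Let the in-sample graph have at most $N/\log^8N$ vertices and be kept in full. Every extension with $B=o(\log N)$ has error at least*
$$\Big(1-\frac1q\Big)\min\Big\{1,\frac1\lambda\Big\}-o_P(1).$$
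*Some extension with $B=O(\log\log N)$ and no in-sample vertices attains this value up to $o_P(1)$.*

*Proof.* Take $F$ uniform on $q$ points $x^{(j)}\in\mathbb R^{q-1}$ with squared norms $q-1$ and pairwise inner products $-1$. Then $\Sigma=I$, $sN=(\lambda+o(1))\log N$ and $\Lambda=(1+o(1))\log N$.

For fixed $\epsilon>0$, Theorem 1 applies to the first $\lfloor(1-\epsilon)N/\max\{1,\lambda\}\rfloor$ vertices. Among these, consider the OOS vertices given any one label, and let $n_j$ of them lie in block $j$. Part (ii), applied to their normalized indicator, gives $\|\sum_jn_jx^{(j)}\|=o_P(N)$. Taking the inner product with $x^{(j)}$ gives $qn_j-\sum_ln_l=o_P(N)$. Under every permutation, therefore, only a fraction $1/q+o_P(1)$ of these vertices is labeled correctly. Letting $\epsilon\to0$ proves the lower bound.

For the upper bound, run the discounted extension with $U=I$ and look at the $L$ embeddings after time $T+2L$. Call one of them *central* if at least $L/(2q)$ of them lie within distance $1/4$ of it. Choose a maximal set of central embeddings that are pairwise more than $1$ apart. The points $Qx^{(j)}$ are at least $2$ apart. By Theorem 2, with probability tending to one the chosen set consists of exactly one point within $1/3$ of each $Qx^{(j)}$. Label later vertices by the nearest chosen point, which is correct for all but $o_P(N)$ of them. Give the first $T+3L=(1+o(1))N/\lambda$ vertices the label $1$. ∎

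The equation $\lambda=1$ is the Kesten–Stigum formula. For two blocks it is the threshold for recovery from the whole graph when edge probabilities are $c_{\rm in}/N$ and $c_{\rm out}/N$ (Massoulié, 2014; Mossel et al., 2015, 2018). For OOS extensions the same formula holds with degrees multiplied by $\log N$. When $c_{\rm out}=0$, it reduces to average degree $\log N$. This is where increasing paths from the first vertex begin to reach a positive fraction of a random graph (Pittel and Tungol, 2001).

The contrast with the full graph can be extreme. All labels can be recovered exactly from the full graph when $(\sqrt{c_{\rm in}}-\sqrt{c_{\rm out}})^2>q$ (Abbe and Sandon, 2015). For $q\ge5$, fix this quantity in $(q,q^2/4)$ and take $c_{\rm out}$ large. Then $\lambda<1$, so no extension covered by Corollary 1 beats random guessing.

## 5 Discussion and Conclusion

The edges among OOS vertices can replace the eigendecomposition, at the price of a factor $\log(1/s)$ in the number of vertices. For $1\ll sN\le(1-\epsilon)\log(1/s)$, the full-graph embedding succeeds, while a low-precision extension needs an in-sample graph of size $1/s$, up to logarithmic factors. For $sN\ge(1+\epsilon)\log(1/s)$, no in-sample graph is needed to recover the leading components.

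Several questions remain open. We have not determined the exact critical in-sample size, which lies between $s^{-1}\Lambda^{-6}$ and order $s^{-1}$. The constant $41$ is not optimized, so the threshold for polynomially large $\tau$ is unknown. When $\Sigma\ne I$, we do not know when the weaker components become recoverable. Finally, one could allow vertices to be embedded in large batches or revisited in further passes.

## Appendix A. Technical Results

Throughout the appendices,
$$K=5R^2\Lambda,\qquad\omega=K\tau\Lambda .$$
Call a measure $\mu$ of mass at most one on a Euclidean space *$(r,K')$-sub-Gaussian* if
$$\int e^{\langle v,y\rangle}\mu(dy)\le e^{r+K'\|v\|^2}\quad\text{for all }v.$$
The first lemma follows the argument of Hsu et al. (2012).

**Lemma 1.** *If $\mu$ is $(r,K')$-sub-Gaussian and $M\succeq0$, then for $x\ge0$,*
$$\mu\{y^TMy>4K'\operatorname{tr}M+8K'\|M\|(r+x)\}\le e^{-x}.$$
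*Consequently $\|y^TMy\|_{L^a(\mu)}\le16K'(\operatorname{tr}M+a\|M\|)$ for $a\ge\max\{r,1\}$.*

*Proof.* Assume $M\ne0$. Let $\beta=1/(4K'\|M\|)$ and let $g$ be standard Gaussian. Then
$$\int e^{\beta y^TMy/2}d\mu=\mathbb E\int e^{\sqrt\beta g^TM^{1/2}y}d\mu\le e^r\det(I-2K'\beta M)^{-1/2}\le e^{r+2K'\beta\operatorname{tr}M}.$$
Markov's inequality gives the tail bound. The moment bound follows because a standard exponential variable has $L^a$ norm at most $a$. ∎

For the next two lemmas, let $\mathbb E_0$ denote expectation when $\vec a$ has $t$ independent $\operatorname{Bernoulli}(p)$ entries. Put $z_i=(a_i-p)/\sqrt{p(1-p)}$. The products $z_S=\prod_{i\in S}z_i$ form an orthonormal basis.

Let $f(\vec a)$ take at most $2^B$ values, with law $\pi$, and write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Define $\hat z_S(w)=\mathbb E_0[z_S\mid f(\vec a)=w]$, and let $M_j$ be the Gram matrix of $(\hat z_S)_{|S|=j}$ in $L^2(\pi)$.

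**Lemma 2.** *For $j\ge1$, we have $0\preceq M_j\preceq I$ and $\operatorname{tr}M_j\le(30j\tau)^j$.*

*Proof.* Conditional expectation is an orthogonal projection of rank at most $2^B$. Hence $M_j\preceq I$ and $\operatorname{tr}M_j\le2^B$.

Let $g=\sum_{|S|=j}c_Sz_S$ with $\sum c_S^2=1$, and let $a\ge2$. Each $z_i$ is centered and bounded by $p^{-1/2}$, and $|g|^a$ is convex in each $z_i$. Replacing the $z_i$ by independent signs times $p^{-1/2}$ can therefore only increase $\mathbb E_0|g|^a$.

Bonami's inequality (O'Donnell, 2014, Chapter 9) bounds the $L^a$ norm of a degree-$j$ polynomial in independent signs by $(a-1)^{j/2}$ times its $L^2$ norm. Thus $\|g\|_a\le(a/p)^{j/2}$. Hölder's inequality with $a=a_w=2+\log(1/\pi(w))$ gives
$$\sum_{|S|=j}\hat z_S(w)^2=\sup_g\mathbb E_0[g\mid f=w]^2\le e^2(a_w/p)^j .$$
Since $\pi\{w:\log(1/\pi(w))>B+x\}\le e^{-x}$, the $L^j(\pi)$ norm of $a_w$ is at most $2+B+j\le4jB$. Hence also $\operatorname{tr}M_j\le e^2(4jB/p)^j$. ∎

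For $y\in\mathbb R^t$, write $y^S=\prod_{i\in S}y_i$ and define elements of $L^2(\pi)$ by
$$h^{(j)}[y]=s^{j/2}\sum_{|S|=j}y^S\hat z_S,\qquad h[y]=\sum_{j\ge2}h^{(j)}[y].$$

**Lemma 3.** *Let $st\le2\Lambda$, and let $r\ge2$ be an even integer with $\omega sr=o(1)$. If $\mu$ is $(r,2R^2K)$-sub-Gaussian and supported on $\{\|y\|\le R^2\sqrt t\}$, then*
$$\big\|\,\|h[y]\|_\pi\big\|_{L^r(\mu)}\le C\big(\omega\sqrt s+(\omega sr)^{3/4}\big).$$

*Proof.* We have $h^{(2)}[y](w)=s\,y^TQ_wy$ for symmetric matrices $Q_w$ with $\sum_w\pi(w)\|Q_w\|_F^2\le\operatorname{tr}M_2\le C\tau^2$. Apply Lemma 1 to $|Q_w|=(Q_w^2)^{1/2}$, whose trace is at most $\sqrt t\|Q_w\|_F$. This gives
$$\|y^TQ_wy\|_{L^r(\mu)}\le CK(\sqrt t+r)\|Q_w\|_F .$$
By Minkowski's inequality, the term $j=2$ contributes at most $CK\tau s(\sqrt t+r)\le C(\omega\sqrt s+\omega sr)$.

For $j\ge3$, spread each entry of $s^jM_j$ equally over the $(j!)^2$ orderings of its two index sets. This gives a tensor $\mathcal T$ with $\|h^{(j)}[y]\|_\pi^2=\langle\mathcal T,y^{\otimes2j}\rangle$. Lemma 2 gives
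$$\|\mathcal T\|_F=\frac{s^j\|M_j\|_F}{j!}\le\frac{s^j(30j\tau)^{j/2}}{j!}.$$
By the Cauchy–Schwarz inequality,
$$\int\|h^{(j)}[y]\|_\pi^r\,d\mu=\Big\langle\mathcal T^{\otimes r/2},\int y^{\otimes jr}d\mu\Big\rangle\le\|\mathcal T\|_F^{r/2}\Big(\iint\langle y,y'\rangle^{jr}d\mu\,d\mu\Big)^{1/2}.$$
Lemma 1, with $M=y'y'^T$ and $a=jr/2$, bounds the double integral by $(CKjrt)^{jr/2}$. Since $j^j\le e^jj!$, the term $j$ contributes at most $(CK\tau s^2tr)^{j/4}\le(C\omega sr)^{j/4}$. Summing over $j\ge3$ completes the proof. ∎

**Lemma 4.** *Under (G) or (P), with probability tending to one, the conditional law of $X_n$ given $W_0$ is $(\nu,K)$-sub-Gaussian.*

*Proof.* Under (P), $\langle V,X_n\rangle\le R\sqrt n\|V\|_F\le n+R^2\|V\|_F^2$, which suffices. Assume (G), and write $A$ for the in-sample adjacency matrix. The posterior has density proportional to $\prod_{i<l}(1+b_{il}x_i^Tx_l)$ with respect to $F^{\otimes n}$.

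*Step 1: isolating strong edges.* We partition the vertices into groups of size at most $\kappa\le\Lambda$ and define a matrix $b'$ such that $\kappa\|b'\|=O(1/\Lambda)$ with probability tending to one.

If $\theta\le\Lambda^{-2}$, take singleton groups, $\kappa=1$ and $b'=b$. Given $X_n$, the entries above the diagonal are independent, bounded by $\theta$, and of variance at most $Cs$. The matrix Bernstein inequality (Tropp, 2015) gives, with probability at least $1-s$,
$$\|b\|\le R^2ns+C(\sqrt{ns\Lambda}+\theta\Lambda)=O(1/\Lambda).$$

If $\theta>\Lambda^{-2}$, then $np\le ns/\theta^2\le\Lambda^{-2}$. The expected number of subtrees with $j$ vertices is at most $en(Cnp)^{j-1}$. So with probability tending to one, every connected component has at most $\kappa=\Lambda$ vertices. Take the components as groups, and obtain $b'$ from $b$ by zeroing the entries at edges. Then $\|b'\|\le2np\le2\Lambda^{-2}$.

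In both cases, the posterior is proportional to $\prod_{i<l}(1+b'_{il}x_i^Tx_l)$ times a measure that is a product over the groups.

*Step 2: fluctuations.* Let $\Psi_i=\big(x_i^{\otimes j}/(2R)^j\big)_{j\ge1}$, so that $\|\Psi_i\|\le1$, and let $\Psi=(\Psi_i)_{i\le n}$. Expanding the logarithm gives
$$\sum_{i<l}\log(1+b'_{il}x_i^Tx_l)=\tfrac12\langle\Psi,J\Psi\rangle,\qquad J=\bigoplus_{j\ge1}\frac{(-1)^{j+1}(4R^2)^j}{j}\,(b')^{\circ j}\otimes I .$$
Entrywise powers satisfy $\|(b')^{\circ j}\|\le\|b'\|^j$, so $\|J\|\le1/(8\kappa)$. The series converges uniformly. We may therefore truncate it, prove a bound that does not depend on the truncation, and pass to the limit.

Put $J'=J+I/(4\kappa)$, so that $0\prec J'\preceq3I/(8\kappa)$. Absorb the factor $e^{-\|\Psi\|^2/(8\kappa)}$ into the product measure. The posterior is then proportional to $e^{\langle\Psi,J'\Psi\rangle/2}\mu_0$, where $\mu_0$ is still a product over groups. Its log-Laplace transform $\Phi(v)=\log\int e^{\langle v,\Psi\rangle}d\mu_0$ therefore satisfies $0\preceq\nabla^2\Phi\preceq\kappa I$.

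Following Bauerschmidt and Bodineau (2019), write the quadratic factor as a Gaussian integral. The posterior tilted by $e^{\langle v,\Psi\rangle}$ becomes a mixture of the tilts of $\mu_0$ by $v+\varphi$, where $\varphi$ has density proportional to
$$\exp\big(-\tfrac12\langle\varphi,J'^{-1}\varphi\rangle+\Phi(v+\varphi)\big).$$
This density is $\kappa$-strongly log-concave. By the Brascamp–Lieb (1976) inequality, a $\kappa$-Lipschitz function of $\varphi$ has variance at most $\kappa$. Apply this to the conditional mean $\nabla\Phi(v+\varphi)$ in each unit direction. The law of total variance shows that $\Psi$ has covariance at most $2\kappa I$ under every tilt of the posterior. Integrating twice,
$$\mathbb E\big[e^{\langle V,\,X_n-\mathbb E[X_n\mid A]\rangle}\mid A\big]\le e^{4R^2\kappa\|V\|_F^2}. \tag{3}$$

*Step 3: the mean.* For $j\le n$, let
$$\tilde X_j=\int X_j\prod_{i<l\le j}(1+b_{il}x_i^Tx_l)\,dF^{\otimes j},\qquad\sigma_j=\mathbb E_0\|\tilde X_j\|_F^2,$$
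where all edges are independent $\operatorname{Bernoulli}(p)$ under $\mathbb E_0$. Then $\mathbb E\|\mathbb E[X_n\mid A]\|_F=\mathbb E_0\|\tilde X_n\|_F\le\sqrt{\sigma_n}$.

Take an independent copy $(x_i')$ of the positions, and put
$$\eta_i=x_ix_i'^T,\qquad S_j=\sum_{i\le j}\eta_i,\qquad\Pi_j=\prod_{i<l\le j}(1+s\langle\eta_i,\eta_l\rangle).$$
The matrix $\mathbb E[S_j\Pi_j]=\mathbb E_0[\tilde X_j^T\tilde X_j]$ is positive semidefinite with trace $\sigma_j$, so its Frobenius norm is at most $\sigma_j$. By exchangeability, $\sigma_j=j\,\mathbb E[x_j^Tx_j'\,\Pi_j]$. Since $js=o(1)$,
$$\Pi_j=\Pi_{j-1}\Big(1+s\langle\eta_j,S_{j-1}\rangle+O\big(s^2(\|S_{j-1}\|_F^2+j)\big)\Big).$$
The constant term contributes nothing, because $F$ has mean zero. The linear term contributes at most $R^4js\,\sigma_{j-1}$.

For the remainder, note that $0\le\Pi_{j-1}\le e^{s\|S_{j-1}\|_F^2/2}$. Hoeffding's inequality gives $\Pr[\|S_{j-1}\|_F^2>x]\le Ce^{-x/(Cj)}$, so the remainder contributes at most $C(js)^2$. Thus
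$$\sigma_j\le R^4js\,\sigma_{j-1}+C(js)^2,\qquad\sigma_1=0,$$
and $\sigma_n=o(1)$. With probability tending to one, $\|\mathbb E[X_n\mid A]\|_F\le1$. Together with (3), this proves the lemma. ∎

## Appendix B. Proof of the Lower Bound

We prove Theorem 1. Let $\mathcal F_t=\sigma(X_t,\mathbf W_t)$, let $\epsilon=1/\Lambda$, and define
$$u_n=\nu\omega^7,\qquad u_{t+1}=\big(1+(1+\epsilon)s\big)u_t .$$
We have $20\log\omega\le41\log(\tau\Lambda)$ and $\epsilon sm\le1$. The hypothesis therefore gives
$$\nu\omega^7\le u_t\le\omega^{-12}/s\quad\text{and}\quad st\le2\Lambda\qquad(n\le t\le N). \tag{4}$$

*Step 1: one arrival.* For $t>n$, apply the notation of Appendix A to the map $f_t(\mathbf W_{t-1},\cdot)$. The resulting objects $\pi_t$, $\hat z_S$, $M_1$ and $h_t$ depend only on $\mathbf W_{t-1}$.

Given $\mathcal F_{t-1}$ and $x_t=y$, the row $\vec a_t$ has likelihood ratio $\prod_{i<t}(1+\sqrt s\,z_ix_i^Ty)$ with respect to independent $\operatorname{Bernoulli}(p)$ entries. Hence $W_t$ has the following density with respect to $\pi_t$:
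$$\ell_t(y,w)=1+y^Tg_t(w)+h_t[X_{t-1}y](w),\qquad g_t=\sqrt s\sum_{i<t}x_i\hat z_{\{i\}} .$$
Define the $\mathcal F_{t-1}$-measurable quantities
$$\Gamma_t^2=\sum_w\pi_t(w)\|g_t(w)\|^2=s\|M_1^{1/2}X_{t-1}\|_F^2,\qquad H_t^2=\int\|h_t[X_{t-1}y]\|_{\pi_t}^2F(dy).$$
Let $\bar\ell_t(w)=\int\ell_t(y,w)F(dy)$. The linear term integrates to zero, so
$$\mathbb E[\bar\ell_t(W_t)\mid\mathcal F_{t-1}]=1+\|\bar\ell_t-1\|_{\pi_t}^2\le e^{H_t^2}. \tag{5}$$

Let $\bar x_t=\mathbb E[x_t\mid\mathcal F_{t-1},W_t]$. Bayes' rule gives
$$\bar\ell_t\bar x_t=\Sigma g_t+\int y\,h_t[X_{t-1}y]\,F(dy).$$
Since $\|\bar x_t\|\le R$ and $|a-\sqrt a|\le|a-1|$ for $a\ge0$, we have
$$\sqrt{\bar\ell_t}\,\|\bar x_t\|\le\bar\ell_t\|\bar x_t\|+R|\bar\ell_t-1|.$$
Taking $L^2(\pi_t)$ norms and using $\|\Sigma\|=1$,
$$\mathbb E[\|\bar x_t\|^2\mid\mathcal F_{t-1}]\le(\Gamma_t+2RH_t)^2. \tag{6}$$
Put $\bar x_i=0$ for $i\le n$, and let $\bar X_t$ have rows $\bar x_1,\dots,\bar x_t$.

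*Step 2: a change of measure.* Define a law $\widetilde{\Pr}$ as follows. The pair $(X_n,W_0)$ has its true law. For each $t>n$, first draw $W_t$ from $\pi_t$. Then draw $x_t$ from $\ell_t(y,W_t)F(dy)/\bar\ell_t(W_t)$. If the denominator vanishes, draw $x_t$ from $F$ and put $\bar x_t=0$. On $\mathcal F_t$, the true law has density
$$\mathcal L_t=\prod_{j=n+1}^t\bar\ell_j(W_j)$$
with respect to $\widetilde{\Pr}$.

The laws $\pi_j$ do not involve latent positions. Under $\widetilde{\Pr}$, we may therefore generate all of $\mathbf W_t$ first. Given $\mathbf W_t$, the matrix $X_n$ has its conditional law given $W_0$, and $x_{n+1},\dots,x_t$ are drawn successively with conditional means $\bar x_{n+1},\dots,\bar x_t$.

Let $\mathcal E\in\sigma(W_0)$ be the event in Lemma 4. Applying Hoeffding's lemma to the OOS rows one at a time shows that, on $\mathcal E$,
$$\text{the law of }X_t-\bar X_t\text{ under }\widetilde{\Pr}[\,\cdot\mid\mathbf W_t]\text{ is }(\nu,K)\text{-sub-Gaussian}. \tag{7}$$

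*Step 3: controlling the next arrival.* Define the following events in $\mathcal F_t$:
$$\mathcal A_t=\mathcal E\cap\big\{\|\bar X_t\|_F^2\le u_t,\ \log\mathcal L_t\le2\omega^{-4}u_t\big\},$$
$$\mathcal B_t=\big\{\Gamma_{t+1}\le(1+\omega^{-1})\sqrt{su_t},\ H_{t+1}\le\omega^{-2}\sqrt{su_t}\big\}.$$
We claim that
$$\Pr[\mathcal A_t\setminus\mathcal B_t]\le2e^{-\omega^3}. \tag{8}$$

Let $M$ be any $\mathbf W_t$-measurable matrix with $0\preceq M\preceq I$ and $\operatorname{tr}M\le30\tau$. By (4), $\omega^{-4}u_t\ge\nu\omega^3\ge\tau+\nu$. Apply Lemma 1 to (7), with the matrix $M\otimes I_d$ and $x=3\omega^{-4}u_t$. On $\mathcal E$, outside an event of $\widetilde{\Pr}$-probability at most $e^{-x}$,
$$\|M^{1/2}(X_t-\bar X_t)\|_F^2\le CK\omega^{-4}u_t\le\omega^{-2}u_t .$$
On $\mathcal A_t$ we have $\mathcal L_t\le e^{2x/3}$ and $\|M^{1/2}\bar X_t\|_F\le\sqrt{u_t}$. Hence
$$\Pr\big[\mathcal A_t,\ \|M^{1/2}X_t\|_F>(1+\omega^{-1})\sqrt{u_t}\big]\le e^{-x/3}\le e^{-\omega^3}. \tag{9}$$
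By Lemma 2 we may take $M=M_1$, which controls $\Gamma_{t+1}$.

To control $H_{t+1}$, fix $\mathbf W_t$ with $\mathcal E$ holding, and restrict $\widetilde{\Pr}[\,\cdot\mid\mathbf W_t]$ to $\{\|\bar X_t\|_F^2\le u_t\}$. Let $r$ be the least even integer that is at least $2u_t$. For $y\in\operatorname{supp}F$, (7) bounds the integral of $e^{v^TX_ty}$ under this restricted measure by
$$\exp\big(R\sqrt{u_t}\|v\|+\nu+KR^2\|v\|^2\big)\le\exp\big(r+2KR^2\|v\|^2\big).$$
Thus Lemma 3 applies to the law of $X_ty$. Minkowski's inequality in $y$ and (4) give
$$\frac{\|H_{t+1}\|_{L^r}}{\sqrt{su_t}}\le C\Big(\frac{\omega}{\sqrt{u_t}}+\omega^{3/4}(su_t)^{1/4}\Big)\le C\omega^{-9/4}\le\frac{\omega^{-2}}e .$$
By Markov's inequality, $\{H_{t+1}>\omega^{-2}\sqrt{su_t}\}$ has restricted measure at most $e^{-2u_t}$. Its intersection with $\mathcal A_t$ therefore has true probability at most $e^{-u_t}\le e^{-\omega^3}$. This proves (8).

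*Step 4: induction.* By (5), $\mathcal L_t\exp(-\sum_{n<j\le t}H_j^2)$ is a supermartingale under the true law. With $\beta=\epsilon/(4R^2)$, so is
$$\exp\Big(\beta\|\bar X_t\|_F^2-\beta(1+\epsilon/4)\sum_{n<j\le t}\mathbb E[\|\bar x_j\|^2\mid\mathcal F_{j-1}]\Big),$$
because $e^a\le1+(1+\epsilon/4)a$ for $0\le a\le\epsilon/4$. Both start at $1$. By the maximal inequality and (6), with probability at least $1-2s$ we have, for all $t$,
$$\log\mathcal L_t\le\sum_{n<j\le t}H_j^2+\Lambda,\qquad\|\bar X_t\|_F^2\le\Big(1+\frac\epsilon4\Big)\sum_{n<j\le t}(\Gamma_j+2RH_j)^2+4R^2\Lambda^2. \tag{10}$$

Since $m\le\Lambda/s$, Lemma 4 and (8) show that with probability tending to one, $\mathcal E$ and (10) hold and none of the events $\mathcal A_t\setminus\mathcal B_t$, $n\le t<N$, occurs. Work on this event. Clearly $\mathcal A_n$ holds.

Suppose $\mathcal A_n,\dots,\mathcal A_{t-1}$ hold. Then so do $\mathcal B_n,\dots,\mathcal B_{t-1}$. Since $\omega\ge\Lambda^2$, we get $\Gamma_j+2RH_j\le(1+\epsilon/4)\sqrt{su_{j-1}}$ for $n<j\le t$. Moreover,
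$$(1+\epsilon/4)^3\le1+\epsilon\qquad\text{and}\qquad(1+\epsilon)s\sum_{j=n}^{t-1}u_j=u_t-u_n.$$
So (10) gives
$$\|\bar X_t\|_F^2\le u_t-u_n+4R^2\Lambda^2\le u_t,\qquad\log\mathcal L_t\le\omega^{-4}u_t+\Lambda\le2\omega^{-4}u_t .$$
Thus $\mathcal A_t$ holds. By induction, $\mathcal A_t$ holds for all $t\le N$ and $\mathcal B_t$ holds for all $t<N$.

*Step 5: conclusion.* The total variation distance in part (i) equals
$$\mathbb E\Big[\tfrac12\sum_w\pi_t(w)\int|\ell_t(y,w)-\bar\ell_t(w)|\,F(dy)\Big]\le\mathbb E\min\{1,\Gamma_t+H_t\}.$$
On the event of Step 4, $\Gamma_t+H_t\le2\omega^{-6}$ for all $n<t\le N$. This proves (i).

For (ii), apply (9) at time $N$ with $M=vv^T$. With probability tending to one, $\|X_N^Tv\|^2\le4u_N\le4\omega^{-12}/s$. ∎

## Appendix C. Proof of Consistency of the Discounted Extension

We prove Theorem 2. In this appendix $\nu$ denotes the value used by the chosen start. By construction,
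$$s(T+2L)\le\log\frac1{s\nu}+2\log\Lambda+o(1).$$
Using the cold start under (P), which happens only when $n<\Lambda$, costs at most one further $\log\Lambda$. It therefore suffices to prove consistency uniformly over $t>T+2L$.

We analyze the procedure without clipping, and check at the end that clipping is immaterial. Let $\mathcal G_t$ be generated by the $\xi_i$ together with the positions, edges and rounding choices of the first $t$ vertices. Put $e_t=(1+s)^{t-t_0}$, so that $s\nu e_T\to1$ and $s(T-t_0)\le2\Lambda$.

*Step 1: second moments.* Consider any adapted square-integrable process of the form
$$Y_{t+1}=\sum_{i\le t}\alpha_{t,i}b_{t+1,i}Y_i+\rho_{t+1}\qquad(t_0\le t<T), \tag{11}$$
where $\mathbb E[\rho_{t+1}\mid\mathcal G_t,x_{t+1},\vec a_{t+1}]=0$ and $\mathbb E\|\rho_{t+1}\|^2\le\varrho$. Define
$$D_t=s\sum_{i\le t}\alpha_{t,i}Y_ix_i^T,\qquad c_t=\mathbb E\|D_t\|_F^2,\qquad v_t=s\sum_{i\le t}\alpha_{t,i}^2\,\mathbb E\|Y_i\|^2 .$$
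By (1), the sum in (11) has conditional mean $D_tx_{t+1}$ given $\mathcal G_t$ and $x_{t+1}$, and its second moment is at most $c_t+v_t$.

Since $D_{t+1}=(1+s)^{-1/2}(D_t+sY_{t+1}x_{t+1}^T)$, we obtain
$$D_{t+1}=\frac{D_t(I+s\Sigma)}{\sqrt{1+s}}+E_{t+1},\qquad\mathbb E[E_{t+1}\mid\mathcal G_t]=0,\qquad\mathbb E\|E_{t+1}\|_F^2\le R^2s^2(c_t+v_t+\varrho). \tag{12}$$
Likewise $v_{t+1}=(v_t+s\,\mathbb E\|Y_{t+1}\|^2)/(1+s)\le v_t+s(c_t+\varrho)$. Combining the two,
$$c_{t+1}+R^2sv_{t+1}\le(1+s+2R^2s^2)(c_t+R^2sv_t)+2R^2s^2\varrho .$$
As $s^2(T-t_0)\to0$, iteration gives $c_t\le Ce_t(c_{t_0}+sv_{t_0}+s\varrho)$. Summing the inequality for $v_t$ then gives
$$c_t+v_t\le v_{t_0}+Ce_t(c_{t_0}+sv_{t_0}+s\varrho)+2\Lambda\varrho\qquad(t_0\le t\le T). \tag{13}$$

*Step 2: rounding and the weaker directions.* Both starts have $c_{t_0}\le Cs\nu$ and $v_{t_0}\le C$. For the actual procedure, let $\varrho$ be the largest mean squared rounding error up to time $T$. By (2) and (13), $\varrho\le C\Lambda^{-2}(1+\Lambda\varrho)$. Hence
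$$\varrho\le C\Lambda^{-2}\qquad\text{and}\qquad c_t+v_t\le C\quad(t_0\le t\le T). \tag{14}$$

Let $Y^\circ$ and $D^\circ$ denote the process with the same start and no rounding. It also satisfies $c_t+v_t\le C$. The difference $Y-Y^\circ$ has the form (11) and starts from zero. So (13) gives
$$\mathbb E\|D_T-D_T^\circ\|_F^2\le C/\Lambda. \tag{15}$$

Choose $\lambda'\in[3/4,1)$ above all eigenvalues of $\Sigma$ other than $1$. For small $s$, we have $(1+\lambda's)^2/(1+s)\le(1+s)^{\lambda'}$. By (12) and (14),
$$\mathbb E\|D_T(I-UU^T)\|_F^2\le Ce_T^{\lambda'}(s\nu+s\Lambda)\to0. \tag{16}$$
The convergence holds because either $\nu=1$, or $\nu\ge\Lambda$ and $s\nu\to0$.

*Step 3: the signal is nondegenerate.* Put $\Theta=D_TU$. By (14), $\|\Theta\|=O_P(1)$. We claim that also $\|\Theta^{-1}\|=O_P(1)$. By (15), it suffices to prove this for $D_T^\circ U$. For an unrounded process with any start, (12) gives
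$$\mathbb E\|D_T^\circ U-\sqrt{e_T}\,D_{t_0}^\circ U\|_F^2\le R^2s^2e_T\sum_{t=t_0}^{T-1}\frac{c_t+v_t}{e_{t+1}} . \tag{17}$$

For the seeded start, the right side is at most $Cse_T=O(1/n)\to0$. Moreover,
$$\sqrt{e_T}\,D^\circ_{t_0}U=\sqrt{sne_T}\cdot\frac1n\sum_{i\le n}U^Tx_ix_i^TU\to I$$
in probability. This proves the claim for the seeded start.

For the cold start, linearity gives $D_T^\circ U=\sum_{i\le t_0}\xi_i\phi_i^T$, where the vectors $\phi_i\in\mathbb R^k$ depend only on positions and edges. To bound them from below, run the unrounded recursion on the same graph with $\xi_i$ replaced by $U^Tx_i/\sqrt{t_0}$.

This auxiliary process has $c_{t_0}\le Cs$ and $v_{t_0}\le C/t_0$. By (13), it satisfies $c_t+v_t\le C/t_0+Cse_t$, so the right side of (17) is $O(1/t_0+s\Lambda)\to0$. Its initial term $\sqrt{e_T}D^\circ_{t_0}U$ again tends to $I$. Therefore
$$t_0^{-1/2}\sum_{i\le t_0}U^Tx_i\phi_i^T=I+o_P(1).$$
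By the Cauchy–Schwarz inequality, $\Omega=\sum_i\phi_i\phi_i^T\succeq I/(2R^2)$ with probability tending to one.

Now return to the Gaussian $\xi_i$. Given the positions and edges, $D_T^\circ U$ has the law of $\Xi\,\Omega^{1/2}$, where $\Xi$ is a standard Gaussian $k\times k$ matrix. Since $\Xi$ is almost surely invertible and $k$ is fixed, the claim follows.

*Step 4: averaging and normalization.* Given $\mathcal G_T$, the pairs $(x_i,Y_i)$ for $i\in J_1$ are independent and identically distributed, with $\mathbb E[Y_i\mid\mathcal G_T,x_i]=D_Tx_i$. By (2) and (14), $\mathbb E\|Y_i\|^2\le C$. Chebyshev's inequality and (16) give
$$D':=\frac1L\sum_{i\in J_1}Y_ix_i^T=D_T\Sigma+o_P(1)=\Theta U^T+o_P(1).$$
For $t>T+L$, (1) shows that $Z_t$ has conditional mean $D'x_t$ given $\mathcal G_{T+L}$ and $x_t$, and that
$$\mathbb E\|Z_t-D'x_t\|^2\le\frac1{sL^2}\sum_{i\in J_1}\mathbb E\|Y_i\|^2\le\frac C{\log\Lambda}\to0 .$$
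Hence $Z_t=\Theta U^Tx_t+o_P(1)$, uniformly in $t$. With (2), the same bounds give
$$\frac1L\sum_{i\in J_2}\|Y_i-\Theta U^Tx_i\|^2=o_P(1),$$
so that $\hat S=\Theta\Theta^T+o_P(1)$.

Let $Q=(\Theta\Theta^T)^{-1/2}\Theta$, or $Q=I$ if $\Theta$ is singular. This matrix is orthogonal. Step 3 and (2) now give
$$\operatorname{rd}(\hat S^{-1/2}Z_t)=QU^Tx_t+o_P(1)$$
uniformly over $t>T+2L$.

Finally, up to time $T+2L$ the procedure rounds $O(\Lambda/s)$ vectors, each with bounded second moment. The probability that any of them has a coordinate exceeding $1/s$ in absolute value is $O(s\Lambda)\to0$. Each later vector is $O_P(1)$ and is never reused. Clipping therefore does not affect the conclusion. ∎
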